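\documentclass[12pt,reqno]{amsart}

\usepackage{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\numberwithin{equation}{section}

\begin{document}

\title[A short proof for Laplacian-based neural operators]{A Short Proof of the
Approximation Theorem for Laplacian-Based Neural Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Furuya, Ozawa and Wang proved that neural operators built on Laplacian
eigenfunctions approximate the solution operator of a reaction-diffusion system
with polynomial complexity. We give a short, elementary proof in which every
layer of the neural operator is written down explicitly. A telescoping identity
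yields an exact partition of unity with two ReLU layers. It replaces the deep
network approximation theorem, the clipping network and the representation lemma
of the original argument, and the error is then read off from one identity. The
proof also saves a logarithmic factor in the depth and in the number of neurons,
and it applies on every finite time interval on which the solutions remain
uniformly bounded.
\end{abstract}

\maketitle

\section{Introduction}

Reaction-diffusion systems model quantities that spread through a region while
interacting at each point, as in chemical kinetics or biological pattern
formation. When such a system must be solved for many initial states, one may try
to learn the map from the initial state to the trajectory. Neural operators
\cite{kovachki2023neural} are designed for this task.

The size of the model is the main theoretical concern. For a general operator it
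may grow exponentially as the tolerance $\epsilon$ decreases
\cite{lanthaler2023curse}. Furuya, Ozawa and Wang \cite[Theorem~4]{FOW} showed
that this does not happen for a system of $m$ reaction-diffusion equations in $n$
space dimensions. For their Laplacian-based architecture, depth
$O((\log\epsilon^{-1})^2)$, $O(\epsilon^{-(n+m+1)}(\log\epsilon^{-1})^2)$ neurons
and spectral rank $O(\epsilon^{-n})$ suffice. The purpose of this paper is to give
a simpler proof of their theorem, with the same hypotheses, architecture and norm.

\subsection{Related work}

The idea of letting the layers of a neural operator run a Picard iteration for a
parabolic equation comes from Furuya, Taniguchi and Okuda \cite{FTO}. The paper
\cite{FOW} combines it with truncation in the Laplacian eigenbasis and carries the
coordinates and the linear evolution through the network in extra channels. We
keep these ideas. Picard layers also underlie the generalization bounds of
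Taniguchi and Sonoda \cite{TS} and the work of Schaeffer \cite{Schaeffer}. The
latter analyzes a different, fully discrete architecture for more regular data,
again with depth $O((\log\epsilon^{-1})^2)$.

In \cite{FOW} the reaction term is handled by Yarotsky's theorem
\cite[Theorem~1]{Y17}, which rests on deep networks for approximate
multiplication. For Lipschitz functions the same rate is known to be attainable at
a depth depending only on the dimension, by interpolation on a triangulation
\cite{Y18,HK}. Our construction needs neither multiplication nor a triangulation.
It joins two known devices: differences of a sigmoid form a partition of unity on
the line (see, for example, \cite{Anastassiou}), and an activation applied to a sum
of univariate functions localizes in several variables \cite{CLM,SCC}. We do not
know a reference for the resulting Lemma~\ref{lem:unity}, but we claim no novelty
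for the approximation rate it gives.

The other ingredients are classical. They are the subdivision argument for
eigenvalues \cite[Chapter~VI]{CH}, McShane's extension formula \cite{McShane}, the
usual splitting of a spectral Galerkin error, and Bielecki's exponential weight
\cite{Bielecki}.

\subsection{Contributions}

The proof is simpler than that of \cite{FOW} in two respects.

\begin{itemize}
\item \textbf{An explicit network.}
The reaction term is approximated on the whole space by one formula with two ReLU
layers. No approximation theorem for neural networks is invoked and no clipping
layer is needed. The entire neural operator is displayed in the two lines of
\eqref{eq:layers}, which take the place of the representation lemma
\cite[Lemma~5]{FOW}.

\item \textbf{One error identity.}
The argument in \cite{FOW} compares three fixed-point maps and two Picard
sequences, using truncation estimates for the semigroup and for the Duhamel
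operator. We estimate only the high modes of the exact solution, and we compare a
single sequence directly with that solution through \eqref{eq:identity}.
\end{itemize}

As by-products, one logarithm disappears from the bounds and no contraction
condition is imposed on the time interval.

\section{The reaction-diffusion system}

We use the setting of \cite{FOW}. Let $\Omega\subset\R^n$, $n\ge1$, be a bounded
domain with $C^{2+\alpha}$ boundary. For $u=(u_1,\dots,u_m)$ consider
\begin{equation}\label{eq:pde}
u_t-D\Delta u+Ju=F(x,t,u),\qquad u(\cdot,0)=u_0,
\end{equation}
with homogeneous Dirichlet or homogeneous Neumann boundary conditions. Here
$D=\operatorname{diag}(d_1,\dots,d_m)$ and
$J=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$, with all $d_i,\lambda_i>0$.

Let $0\le\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $-\Delta$ under the chosen
boundary condition, and let $\{\phi_j\}$ be a corresponding orthonormal basis of
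$L^2(\Omega)$. The linear part of \eqref{eq:pde} generates the semigroup
\begin{equation}\label{eq:semigroup}
P(t)g=\sum_{j\ge1}e^{-t(\mu_jD+J)}\Bigl(\int_\Omega g\,\phi_j\,dy\Bigr)\phi_j .
\end{equation}
We write $F[u](x,t):=F(x,t,u(x,t))$, and similarly for other functions in place of
$F$. A mild solution is a bounded function $u$ satisfying
\begin{equation}\label{eq:mild}
u(t)=P(t)u_0+\int_0^tP(t-s)F[u](s)\,ds .
\end{equation}

Fix $\tilde T>0$ and $0<U_0<U$, and put
\[
\mathcal X:=\{u_0\in L^\infty(\Omega,\R^m):\|u_0\|_\infty\le U_0\},
\]
where $\|\cdot\|_\infty$ is the largest of the supremum norms of the components.
Let $\widetilde F(x,t,u)$ be the value of $F$ after each component of $u$ has been
clipped to $[-U,U]$. The hypothesis of \cite[Theorem~4]{FOW} is that
\begin{equation}\label{eq:hyp}
\begin{aligned}
|\widetilde F(x,t,u)|&\le M_F,\\
|\widetilde F(x,t,u)-\widetilde F(y,s,v)|&\le L_F\bigl(|x-y|+|t-s|+|u-v|\bigr)
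\end{aligned}
\end{equation}
on $\bar\Omega\times[0,\tilde T]\times\R^m$.

We call $T_0\in(0,\tilde T]$ \emph{admissible} if every $u_0\in\mathcal X$ has a
mild solution $u$ on $[0,T_0]$ with values in $[-U,U]^m$. This solution is unique,
and $\Gamma^+(u_0):=u$ defines the solution operator. As in \cite{FOW}, admissible
times exist by the classical local theory \cite[Part~II]{Rothe}. Indeed, the
problem with the globally Lipschitz term $\widetilde F$ has a unique mild solution
on $[0,\tilde T]$, and the maximum principle gives
$\|u(t)\|_\infty\le U_0+M_Ft$. Hence every $T_0\le\min\{\tilde T,(U-U_0)/M_F\}$ is
admissible. This fact serves only to define $\Gamma^+$.

\section{Neural operators and the approximation theorem}

\subsection{The architecture}

Let $\Pi_N$ be the orthogonal projection onto the first $N$ eigenfunctions, applied
to each component, and set
\[
(\mathcal I_Ng)(t):=\int_0^t\Pi_NP(t-s)g(s)\,ds .
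\]
Let $\sigma(y):=\max\{y,0\}$, also applied to each component. By
\eqref{eq:semigroup}, the architecture of \cite[Definition~3]{FOW} takes the
following form.

\begin{definition}[Neural operator]\label{def:NO}
The class $\mathcal{NO}^{L,H,N}_{\mathrm{ReLU}}$ consists of the maps
$\Gamma:u_0\mapsto\mathcal A^{(L)}U^{(L)}$, where the layers
$U^{(\ell)}:\Omega\times[0,T_0]\to\R^{r_\ell}$ are
\begin{align*}
U^{(1)}(x,t)&=C^{(0)}(\Pi_NP(t)u_0)(x)+b^{(0)}(x,t),\\
U^{(\ell+1)}&=\sigma\bigl(\mathcal A^{(\ell)}U^{(\ell)}\bigr),
\qquad 1\le\ell\le L-1,
\end{align*}
and
\begin{equation}\label{eq:affine}
\mathcal A^{(\ell)}V:=W^{(\ell)}V
+C^{(\ell,1)}\,\mathcal I_N\bigl(C^{(\ell,2)}V\bigr)+b^{(\ell)} .
\end{equation}
The parameters are $C^{(0)}\in\R^{r_1\times m}$,
$W^{(\ell)}\in\R^{r_{\ell+1}\times r_\ell}$,
$C^{(\ell,1)}\in\R^{r_{\ell+1}\times m}$, $C^{(\ell,2)}\in\R^{m\times r_\ell}$ and
$b^{(\ell)}\in\R^{r_{\ell+1}}$ for $1\le\ell\le L$, with $r_{L+1}=m$. The bounded
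function $b^{(0)}$ is a fixed positional encoding. One calls $L$ the depth,
$H=r_1+\dots+r_L$ the number of neurons, and $N$ the spectral rank.
\end{definition}

As in \cite{FOW}, our positional encoding will contain only the coordinates $x$
and $t$.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:hyp}, and let $T_0$ be any admissible time. There is a constant
$C>0$ such that, for every $\epsilon\in(0,1)$, some
$\Gamma\in\mathcal{NO}^{L,H,N}_{\mathrm{ReLU}}$ satisfies
\[
\sup_{u_0\in\mathcal X}
\|\Gamma(u_0)-\Gamma^+(u_0)\|_{L^2(0,T_0;L^2(\Omega,\R^m))}\le\epsilon
\]
and
\[
L\le C\log(2/\epsilon),\qquad
H\le C\epsilon^{-(n+m+1)}\log(2/\epsilon),\qquad
N\le C\epsilon^{-n}.
\]
\end{theorem}

Theorem~4 of \cite{FOW} asserts this for one sufficiently small $T_0$, with
$(\log\epsilon^{-1})^2$ in place of $\log(2/\epsilon)$. It follows from
Theorem~\ref{thm:main}, because $\log(2/\epsilon)\le3(\log\epsilon^{-1})^2$ for
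$\epsilon\le1/2$.\footnote{The quantity $(\log\epsilon^{-1})^2$ tends to $0$ as
$\epsilon\to1$. The bounds of \cite{FOW} can therefore be read literally near
$\epsilon=1$ only if the zero operator counts as a network with $L=H=0$. With that
convention, the zero operator covers $1/2<\epsilon<1$ once $T_0$ is so small that
$mU^2|\Omega|T_0\le1/4$.}

\section{Proof of Theorem~\ref{thm:main}}

Put $r:=n+1+m$ and $Y:=L^2(0,T_0;L^2(\Omega,\R^m))$, and write $\|\cdot\|$ for the
$L^2$ norm on $\Omega$. The construction depends on a single integer $q\ge2$. We
use a grid of mesh $1/q$, the spectral rank $N:=q^n$, and $k:=\lceil\log_2q\rceil$
iterations. Let $u_0\in\mathcal X$ and $u:=\Gamma^+(u_0)$. Constants $C$ depend
neither on $q$ nor on $u_0$.

\medskip

\noindent{\bf Step 1. The high modes of the solution.}

We need the easy half of Weyl's law,
\begin{equation}\label{eq:gap}
a:=\min_{1\le i\le m}(d_i\mu_{N+1}+\lambda_i)\ge q^2/C,
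\end{equation}
and we recall its proof. Fix a cube $Q\supset\bar\Omega$ and a bounded linear
extension operator $\mathcal E:H^1(\Omega)\to H^1(Q)$ \cite[Section~5.4]{Evans}.
Cut $Q$ into $N=q^n$ equal cubes. By counting dimensions, there is a nonzero
$g\in\operatorname{span}\{\phi_1,\dots,\phi_{N+1}\}$ such that $\mathcal Eg$ has
mean zero on each of them. Poincar\'e's inequality on these cubes gives
\[
\|g\|^2\le Cq^{-2}\|\nabla\mathcal Eg\|_{L^2(Q)}^2
\le Cq^{-2}(1+\mu_{N+1})\|g\|^2 ,
\]
and \eqref{eq:gap} follows because $d_i,\lambda_i>0$.

By \eqref{eq:semigroup}, the operator $(I-\Pi_N)P(t)$ has norm at most $e^{-at}$ on
$L^2$. Since $\|u_0\|\le C$ and $|F[u]|\le M_F$, formula \eqref{eq:mild} gives
$\|(I-\Pi_N)u(t)\|\le C(e^{-at}+a^{-1})$. Therefore
\begin{equation}\label{eq:tail}
\|(I-\Pi_N)u\|_Y\le C(a^{-1/2}+a^{-1})\le C/q .
\end{equation}

\medskip

\noindent{\bf Step 2. Two layers for the reaction term.}

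For functions on $\R^r$ let $\delta_ig(y):=g(y)-g(y-e_i)$, where $e_i$ is the
$i$th unit vector. Define
\begin{equation}\label{eq:theta}
\theta(y):=\sigma\Bigl(1-\sum_{i=1}^r\sigma(-y_i)\Bigr),
\qquad
\psi:=\delta_1\cdots\delta_r\theta .
\end{equation}

\begin{lemma}\label{lem:unity}
The function $\psi$ vanishes outside $(-1,1)^r$. Moreover, $|\psi|\le2^r$ and
$\sum_{p\in\Z^r}\psi(y+p)=1$ for every $y\in\R^r$.
\end{lemma}

\begin{proof}
As a function of $y_i$ alone, $\theta$ is zero for $y_i\le-1$ and constant for
$y_i\ge0$. So $\delta_i\theta$ vanishes for $|y_i|\ge1$, and so does $\psi$, since
the other differences do not move $y_i$. The bound on $|\psi|$ follows from
$0\le\theta\le1$. Finally, telescoping in one variable after another gives, for
every integer $R$,
\[
\sum_{p_1,\dots,p_r\le R}\psi(y+p)=\theta(y_1+R,\dots,y_r+R),
\]
because $\theta$ vanishes as soon as one coordinate is at most $-1$. For large $R$
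the left side contains all the nonzero terms and the right side equals $1$.
\end{proof}

By \eqref{eq:hyp}, $F$ is $2L_F$-Lipschitz on the compact set
$B:=\bar\Omega\times[0,T_0]\times[-U,U]^m\subset\R^r$. McShane's formula with a
cutoff,
\[
f_i(z):=\sigma\bigl(1-\operatorname{dist}(z,B)\bigr)
\min_{z'\in B}\bigl(F_i(z')+2L_F|z-z'|\bigr),\qquad 1\le i\le m,
\]
extends $F|_B$ to a compactly supported Lipschitz map $f:\R^r\to\R^m$. Let
$\Lambda>0$ be a Lipschitz constant of $f$, and set
\begin{equation}\label{eq:G}
G(z):=\sum_{p\in\Z^r}f(p/q)\,\psi(qz-p)=\sum_{p\in S}c_p\,\theta(qz-p).
\end{equation}
The second form comes from expanding $\psi$ into $2^r$ translates of $\theta$.
Since $f$ has compact support, it involves a set $S\subset\Z^r$ with
$|S|\le Cq^r$ and coefficients $c_p\in\R^m$.

For given $z$, at most $2^r$ of the numbers $\psi(qz-p)$ are nonzero, and for these
$|p/q-z|\le\sqrt r/q$. Lemma~\ref{lem:unity} thus yields, for all $z\in\R^r$,
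\begin{equation}\label{eq:Gf}
|G(z)-f(z)|
=\Bigl|\sum_{p\in\Z^r}\bigl(f(p/q)-f(z)\bigr)\psi(qz-p)\Bigr|
\le\frac{4^r\sqrt r\,\Lambda}{q}.
\end{equation}

\medskip

\noindent{\bf Step 3. The iteration and its error.}

Define
\begin{equation}\label{eq:iteration}
v_0(t):=\Pi_NP(t)u_0,\qquad v_{j+1}:=v_0+\mathcal I_NG[v_j].
\end{equation}
Since $F[u]=f[u]$, projecting \eqref{eq:mild} gives
$\Pi_Nu=v_0+\mathcal I_Nf[u]$. Hence
\begin{equation}\label{eq:identity}
u-v_{j+1}=(I-\Pi_N)u+\mathcal I_N\bigl(f[u]-G[v_j]\bigr).
\end{equation}
By \eqref{eq:Gf} we have $|f[u]-G[v_j]|\le\Lambda|u-v_j|+C/q$ pointwise, and
$\Pi_NP(t)$ has norm at most $1$ on $L^2$. So $\eta_j(t):=\|u(t)-v_j(t)\|$
satisfies
\[
\eta_{j+1}(t)\le\|(I-\Pi_N)u(t)\|+\frac Cq+\Lambda\int_0^t\eta_j(s)\,ds .
\]
Multiply by $e^{-2\Lambda t}$. The last term becomes the convolution of
$e^{-2\Lambda t}\eta_j$ with $\Lambda e^{-2\Lambda t}$, whose integral over
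$(0,\infty)$ is $1/2$. By Young's inequality and \eqref{eq:tail}, the numbers
$\rho_j:=\|e^{-2\Lambda t}\eta_j\|_{L^2(0,T_0)}$ obey
\[
\rho_{j+1}\le C/q+\rho_j/2 .
\]
Since $\rho_0\le C$ and $2^{-k}\le1/q$, we conclude that
\begin{equation}\label{eq:error}
\|u-v_k\|_Y\le e^{2\Lambda T_0}\rho_k
\le e^{2\Lambda T_0}\bigl(2C/q+2^{-k}\rho_0\bigr)\le C_0/q,
\end{equation}
with $C_0\ge2$ independent of $q$ and $u_0$.

\medskip

\noindent{\bf Final step. The layers.}

Write $z_j(x,t):=(x,t,v_j(x,t))\in\R^r$, and let
$E:=\binom{0}{I_m}\in\R^{r\times m}$. The choices $C^{(0)}=E$ and
$b^{(0)}(x,t)=(x,t,0)$ give $U^{(1)}=z_0$. For $0\le j<k$ put
\begin{equation}\label{eq:layers}
\begin{aligned}
U^{(2j+2)}&:=\Bigl(\sigma(z_0),\ \sigma(-z_0),\
\bigl(\sigma(p-qz_j)\bigr)_{p\in S}\Bigr),\\
U^{(2j+3)}&:=\Bigl(\sigma(z_0),\ \sigma(-z_0),\
\bigl(\theta(qz_j-p)\bigr)_{p\in S}\Bigr).
\end{aligned}
\end{equation}
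We check that these are layers in the sense of Definition~\ref{def:NO}. First,
$z_0=\sigma(z_0)-\sigma(-z_0)$ is a linear function of every layer, so the first
two blocks can always be passed on. Next, $U^{(2)}$ is $\sigma$ of a pointwise
affine function of $U^{(1)}$, and by \eqref{eq:theta}, $U^{(2j+3)}$ is $\sigma$ of
a pointwise affine function of $U^{(2j+2)}$. Finally, let $\ell=2j+3$, and let
$C^{(\ell,2)}$ consist of $2r$ zero columns followed by the columns $c_p$. Then
$C^{(\ell,2)}U^{(\ell)}=G[v_j]$ by \eqref{eq:G}, so \eqref{eq:iteration} reads
\[
z_{j+1}=z_0+E\,\mathcal I_N\bigl(C^{(\ell,2)}U^{(\ell)}\bigr).
\]
Every affine function of $(z_0,z_{j+1})$ therefore has the form
$\mathcal A^{(\ell)}U^{(\ell)}$ of \eqref{eq:affine}. This produces the layer
$U^{(2j+4)}$ when $j<k-1$, and the output $v_k$ when $j=k-1$.

None of the parameters depends on $u_0$. Thus $\Gamma(u_0):=v_k$ belongs to
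$\mathcal{NO}^{L,H,N}_{\mathrm{ReLU}}$ with
\[
L=2\lceil\log_2q\rceil+1,\qquad H\le r(|S|+2)L\le Cq^rL,\qquad N=q^n .
\]
In view of \eqref{eq:error}, the choice $q=\lceil C_0/\epsilon\rceil$ proves
Theorem~\ref{thm:main}. \qed

\section{Conclusion}

The approximation theorem of Furuya, Ozawa and Wang follows from the decay of the
high modes of the solution, a telescoping sum, and one scalar recursion. Two layers
per iteration suffice because the partition of unity is not required to be
nonnegative: the estimate \eqref{eq:Gf} uses only that it is bounded and local.

From the third layer on, the hidden layers are produced by two fixed maps in
alternation. The values of the reaction term enter only through the vectors $c_p$,
which are mixed differences of grid values of $f$. It would be interesting to know
how well a model of this form performs when only these vectors are trained.

\end{document}
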